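\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\ws}{w^{SAM}}
\newcommand{\dt}{\,\mathrm{d}t}

\title{One Identity Shows that Sharpness-Aware Minimization\\ Favors the Robust Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) trains a model against perturbations of its weights. Wei, Zhu and Zhang proved that, in a model with one robust and $d$ non-robust features, SAM gives the robust feature more weight than standard training does. We give a simpler proof, valid for all parameters and every radius $\epsilon>0$. One application of the mean value theorem shows that the ratio of the two weights is a weighted average of $e^{(\epsilon^2-t^2)/(2d)}$ over $0<t<\epsilon$. These numbers all exceed $1$, and the theorem follows. The same identity gives the small-radius expansion and the relation to adversarial training in a few lines each. It also corrects the coefficient of the published expansion from $2/3$ to $1/(3d)$.
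\end{abstract}

\section{Introduction}
Sharpness-Aware Minimization (SAM) \citep{foret} replaces a loss $L(w)$ by its worst value nearby,
\[
\max_{\|\delta\|\le\epsilon}L(w+\delta).
\]
The inputs are left untouched, yet \citet{wei} observed that SAM makes networks more resistant to adversarial inputs. Their explanation rests on a linear model in which a single number $w$ is the weight of a robust feature. Their main theorem (Theorem 4.3) says that the SAM optimum $\ws$ exceeds the standard optimum $w^*$. Two further theorems estimate the gap and compare it with the gap produced by adversarial training (AT).

Their proof has three stages. A perturbation argument by contradiction shows that the accuracy is the same at $\ws-\epsilon$ and $\ws+\epsilon$. A second contradiction, reached by splitting, truncating and reflecting an integral, gives $\ws>w^*$. The size of the gap then needs a separate third-order expansion of three integrals. This suggests two research questions:
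\begin{itemize}
\item \textbf{RQ1}: Is there a direct argument that makes $\ws>w^*$ evident?
\item \textbf{RQ2}: Can the same argument give the size of the gap?
\end{itemize}
Both are answered by the identity
\begin{equation}\label{main}
\frac{\ws}{w^*}
=\frac{\int_0^\epsilon e^{(\epsilon^2-t^2)/(2d)}\cosh(zt/d)\dt}{\int_0^\epsilon\cosh(zt/d)\dt}
\qquad\text{for some }z>0,
\end{equation}
where $d$ is the number of non-robust features. The right side exceeds $1$ whatever $z$ is.

Our contributions are the following.
\begin{enumerate}
\item We prove \eqref{main}, and so the main theorem, using the intermediate value theorem once and the mean value theorem once (Appendix~\ref{pf3}). There are no cases, and no integral has to be estimated to reach \eqref{main}. The proof includes the existence and uniqueness of $\ws$, which the original argument takes for granted.
\item We read the two quantitative theorems off \eqref{main}, with error terms and a corrected constant. The third-order expansion is replaced by the integral of a quadratic.
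\end{enumerate}

\section{Background and related work}
\subsection{Sharpness-aware minimization}
SAM was proposed by \citet{foret} to improve generalization. \citet{he} showed that, in an asymmetric valley of the loss, it can pay to move from the minimizer toward the flatter side; the shift studied here has that form. \citet{mollenhoff} relate the worst-case loss of SAM to a loss averaged over random weights. Section~\ref{intuition} uses an elementary one-dimensional link of the same kind.

\subsection{Adversarial robustness}
AT \citep{madry} optimizes against worst-case perturbations of the input. The data model below was introduced by \citet{tsipras} to exhibit a conflict between robustness and accuracy. Its use for SAM is due to \citet{wei}, the work closest to ours. The extended version \citep{zhang} restates the theorems for the normalized weight $w/d$, again with the constant $2/3$. We compare our proof with that of \citet{wei}, which is the simplest we know; we have not examined the appendix of the extended version.

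Two ingredients of our proof are not new. The condition of equal accuracy at the endpoints appears in \citet{wei}. We derive it by the level-set argument familiar from shortest intervals for unimodal densities \citep[Section 9.3]{casella}. To our knowledge, the passage from that condition to \eqref{main} is new. No result of these works is assumed below.

\section{Intuitive understanding}\label{intuition}
This section is motivation only. Let $u(w)$ be the accuracy, a function with a single peak. SAM slides a window of length $2\epsilon$ along the $w$-axis until the lowest accuracy in the window is as high as possible. This happens when the two ends are level. But $u(w+\epsilon)=u(w-\epsilon)$ also says that the \emph{average} of $u$ over the window is stationary. So SAM solves the first-order condition of standard training, with uniform noise on $[-\epsilon,\epsilon]$ added to the score of the non-robust features.

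For Gaussian noise, the best robust weight is proportional to the noise variance. The uniform noise raises the variance from $d$ to $d+\epsilon^2/3$, which suggests the factor $1+\epsilon^2/(3d)$. The Gaussian problem is solvable because the log-density is linear in the \emph{square} of its argument. The new log-density is not, but the mean value theorem in the squared variable supplies a slope that serves equally well.

\section{Theoretical analysis}
The theorems are numbered as their counterparts in \citet{wei}.

\subsection{A binary classification model}
Fix an integer $d\ge1$ and reals $p\in(1/2,1)$ and $\eta>0$. The label $y$ is uniform on $\{-1,+1\}$, and the features are independent given $y$. The robust feature $x_1$ equals $y$ with probability $p$ and $-y$ otherwise. The non-robust features $x_2,\dots,x_{d+1}$ have law $\mathcal N(\eta y,1)$. The classifier is $\operatorname{sgn}(wx_1+x_2+\dots+x_{d+1})$, where $w\in\mathbb R$ is the parameter called $w_1$ by \citet{wei}.

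Let $Z\sim\mathcal N(0,d)$, with density $\varphi(z)=(2\pi d)^{-1/2}e^{-z^2/(2d)}$. The accuracy and its derivative are
\begin{align}
u(w)&=p\Pr(Z<\eta d+w)+(1-p)\Pr(Z<\eta d-w),\label{u}\\
u'(w)&=p\,\varphi(w+\eta d)-(1-p)\,\varphi(w-\eta d).\label{du}
\end{align}

\subsection{Standard training (ST)}
Standard training maximizes $u$.
\begin{theorem}[Standard training]\label{st}
The accuracy $u$ is strictly increasing on $(-\infty,w^*]$ and strictly decreasing on $[w^*,\infty)$, where
\[
w^*=\frac1{2\eta}\ln\frac p{1-p}>0.
\]
\end{theorem}

\subsection{Adversarial training (AT)}
As in \citet{wei}, the adversary may move each non-robust feature by at most $\epsilon$ and cannot change the binary feature $x_1$. AT maximizes the accuracy under this attack.
\begin{theorem}[Adversarial training]\label{at}
For $0<\epsilon<\eta$, the unique optimum is $w^{AT}=\frac{\eta}{\eta-\epsilon}\,w^*$.
\end{theorem}

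\subsection{Sharpness-Aware Minimization (SAM)}
We use exactly the problem solved in \citet[Appendix A.3]{wei}, where the free weight $w$ is perturbed in the population accuracy:
\begin{equation}\label{sam}
\ws=\operatorname*{argmax}_{w\in\mathbb R}\ \min_{|\delta|\le\epsilon}u(w+\delta).
\end{equation}
The main theorem is the first inequality in \eqref{bounds} below.

\begin{theorem}[Sharpness-aware minimization]\label{sam1}
For every $\epsilon>0$, problem \eqref{sam} has a unique solution, and \eqref{main} holds for some $z\in(0,\,w^*+\epsilon+\eta d)$. In particular,
\begin{equation}\label{bounds}
w^*<\ws<e^{\epsilon^2/(2d)}\,w^*.
\end{equation}
\end{theorem}

For small $\epsilon$ the average in \eqref{main} is almost uniform, which gives the size of the gap. Constants in $O(\cdot)$ may depend on $p$, $\eta$ and $d$.

\begin{theorem}\label{sam2}
As $\epsilon\to0$,
\[
\ws=w^*\Bigl(1+\frac{\epsilon^2}{3d}+O(\epsilon^4)\Bigr).
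\]
\end{theorem}

\citet{wei} state this with $2/3$ in place of $1/(3d)$. That value is incompatible with the upper bound in \eqref{bounds} for every $d\ge1$. It arises because their proofs replace the factor $e^{-w^2/(2d)}$ of $u'(w)$ by $e^{-w^2}$. The replacement does not affect their argument for the sign of the gap.

\subsection{Relation between SAM and AT}
\begin{theorem}\label{rel}
For each SAM radius $\epsilon_{SAM}>0$, exactly one AT radius $\epsilon_{AT}\in(0,\eta)$ gives the same weight. It satisfies $\epsilon_{AT}<\eta\,\epsilon_{SAM}/\sqrt{2d}$ and, as $\epsilon_{SAM}\to0$,
\[
\frac{2\eta}{\epsilon_{AT}}=\Bigl(2+\frac{6d}{\epsilon_{SAM}^2}\Bigr)\bigl(1+O(\epsilon_{SAM}^2)\bigr).
\]
\end{theorem}

If the SAM radius is written as $\sqrt{2d}\,\rho$, Theorems~\ref{sam2} and~\ref{rel} give the published expressions $1+\frac23\rho^2$ and $2+3/\rho^2$. The conclusion that \citet{wei} draw for small radii, that SAM needs a larger radius than AT, is therefore unchanged. By Theorem~\ref{rel} it holds at every radius once $\eta\le\sqrt{2d}$. Appendix~\ref{proofs} proves all five theorems.

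\section{Numerical example}
The corrected constant can be checked with a table of the standard normal distribution function $\Phi$. Take $d=1$ and $\eta=\epsilon=1/2$, and choose $p\approx0.613$ so that
\[
\frac p{1-p}=\frac{\Phi(0.5)-\Phi(-0.5)}{\Phi(1.5)-\Phi(0.5)}\approx\frac{0.38292}{0.24173}.
\]
Then $u(0)=u(1)$, so the optimal window is $[0,1]$ and $\ws=1/2$. Since $w^*\approx0.460$, the ratio $\ws/w^*$ is about $1.087$. Theorem~\ref{sam2} predicts $1.083$ and the upper bound in \eqref{bounds} is $1.133$, while the constant $2/3$ would give $1.167$.

\section{Conclusion}
In the model of \citet{wei}, SAM multiplies the robust weight by an average of explicit numbers greater than $1$. This one fact proves their main theorem, measures the gain, and converts a SAM radius into an AT radius.

\appendix
\section{Proofs}\label{proofs}
The main theorem needs only Sections~\ref{pf1} and~\ref{pf3}.

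\subsection{Proof for Theorem~\ref{st}}\label{pf1}
\begin{proof}
By \eqref{du}, $u'(w)$ is a difference of two positive terms whose ratio is $\frac p{1-p}e^{-2\eta w}=e^{2\eta(w^*-w)}$. So $u'(w)$ has the sign of $w^*-w$.
\end{proof}

\subsection{Proof for Theorem~\ref{at}}
\begin{proof}
The adversary minimizes the margin by adding $-\epsilon y$ to each non-robust feature. The accuracy is then \eqref{u} with $\eta-\epsilon>0$ in place of $\eta$, and Theorem~\ref{st} applies.
\end{proof}

\subsection{Proof for Theorem~\ref{sam1}}\label{pf3}
\begin{proof}
\emph{The window.} By Theorem~\ref{st}, $u(w+\epsilon)-u(w-\epsilon)$ is positive at $w=w^*-\epsilon$ and negative at $w=w^*+\epsilon$. It therefore vanishes at some $m$ in between, and the set where $u\ge u(m\pm\epsilon)$ is exactly $[m-\epsilon,m+\epsilon]$. Every other closed interval of length $2\epsilon$ has a point outside this set. Hence $m$ is the unique solution $\ws$ of \eqref{sam}.

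\emph{The slope.} Let $g(z)=\int_{-\epsilon}^{\epsilon}\varphi(z+t)\dt$, a smooth, positive, even function. Integrating \eqref{du} over the window gives $p\,g(m+\eta d)=(1-p)\,g(m-\eta d)$, that is,
\[
2\eta w^*=\ln g(m-\eta d)-\ln g(m+\eta d).
\]
Apply the mean value theorem to $r\mapsto-\ln g(\sqrt r)$ between $(m-\eta d)^2$ and $(m+\eta d)^2$. These points are distinct because $w^*\neq0$. We obtain a $z$ with $0<z<|m|+\eta d<w^*+\epsilon+\eta d$ and
\begin{equation}\label{slope}
2\eta w^*=4\eta d\,m\cdot\frac{-g'(z)}{2z\,g(z)}.
\end{equation}
Since $\varphi(z\pm t)=\varphi(z)\,e^{-t^2/(2d)}e^{\mp zt/d}$, we have
\begin{align*}
g(z)&=2\varphi(z)\int_0^\epsilon e^{-t^2/(2d)}\cosh(zt/d)\dt,\\
-g'(z)&=\varphi(z-\epsilon)-\varphi(z+\epsilon)
=2\varphi(z)\,e^{-\epsilon^2/(2d)}\,\frac zd\int_0^\epsilon\cosh(zt/d)\dt.
\end{align*}
Substituting in \eqref{slope} gives \eqref{main}. The bounds \eqref{bounds} follow because $1<e^{(\epsilon^2-t^2)/(2d)}<e^{\epsilon^2/(2d)}$ for $0<t<\epsilon$.
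\end{proof}

\subsection{Proof for Theorem~\ref{sam2}}
\begin{proof}
For $\epsilon\le1$, the number $z$ in \eqref{main} is less than $w^*+1+\eta d$. So, uniformly for $0\le t\le\epsilon$,
\[
\cosh(zt/d)=1+O(\epsilon^2),\qquad
e^{(\epsilon^2-t^2)/(2d)}-1=\frac{\epsilon^2-t^2}{2d}\bigl(1+O(\epsilon^2)\bigr).
\]
Subtracting $1$ from both sides of \eqref{main} gives
\[
\frac{\ws}{w^*}-1=\frac{1+O(\epsilon^2)}{\epsilon}\int_0^\epsilon\frac{\epsilon^2-t^2}{2d}\dt=\frac{\epsilon^2}{3d}+O(\epsilon^4).\qedhere
\]
\end{proof}

\subsection{Proof for Theorem~\ref{rel}}
\begin{proof}
Put $R=\ws/w^*$ and $s=\epsilon_{SAM}^2/(2d)$, so that $1<R<e^s$ by \eqref{bounds}. By Theorem~\ref{at}, the weights agree exactly when $\epsilon_{AT}=\eta(1-1/R)$, and this number lies in $(0,\eta)$. The bound follows from $1-1/R<1-e^{-s}\le\min(1,s)\le\sqrt s$. Finally, $2\eta/\epsilon_{AT}=2+2/(R-1)$, and Theorem~\ref{sam2} gives the expansion.
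\end{proof}

\end{document}
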